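# A short proof that the simplex method is strongly polynomial for the linear fractional assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kabadi and Punnen showed that the simplex method, with Dantzig's rule and strongly feasible trees, solves the linear fractional assignment problem with positive denominator in strongly polynomial time. We give a short, self-contained proof in which one lemma on $2\times2$ determinants bounds both the non-degenerate and the degenerate pivots. On a graph with $2n$ vertices and $m$ edges, it recovers their weakly polynomial bound for integer data and lowers their strongly polynomial bound from $O(n^3m^6\log^4n)$ to $O(n^3m^4\log^2n)$.

*Keywords:* Assignment problem; Linear fractional programming; Simplex method; Dantzig's rule; Strongly polynomial algorithms

## 1. Introduction

The assignment problem is one of the classical linear programs on which the simplex method is provably efficient. Hung [6] obtained a polynomial bound by showing that a non-degenerate pivot under Dantzig's rule closes at least a $1/n$ fraction of the optimality gap. Orlin [10] proved a strongly polynomial bound for Dantzig's rule when degeneracy is handled by the strongly feasible trees of [2,3].

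The simplex method extends to linear fractional objectives [8], but the reduced costs then depend on the current objective value. Kabadi and Punnen [7] overcame this difficulty for the *linear fractional assignment problem* (LFAP), which is defined as follows.

Let $G$ be a bipartite graph with vertex classes $V_1,V_2$ of size $n$ and a set $E$ of $m$ edges. Let $\mathbb F\neq\emptyset$ be the set of incidence vectors of its perfect matchings. Integer vectors $C=(c_{ij})$ and $D=(d_{ij})$, indexed by $E$, are given, and inner products are written by juxtaposition. As in [7], we assume that $DX>0$ for all $X\in\mathbb F$. The problem is

$$\text{LFAP:}\qquad \text{Minimize }\left\{\frac{CX}{DX}: X\in\mathbb F\right\}.$$

Put $C_{\max}=\max|c_{ij}|$, $D_{\max}=\max|d_{ij}|$ and $L=\log(nC_{\max}D_{\max})$, with logarithms to base 2. We exclude the trivial cases $n=1$ and $C=0$.

Polynomial algorithms for LFAP include parametric search [9], approximate binary search [12] and Newton's method [11]. Radzik's analysis of Newton's method [11] rests on the geometric decrease of a product of two quantities, a height and a slope. Wang, Yang and Zhang [13] improved his strongly polynomial bound to $O(m^2\log m)$ iterations. Dadush et al. [4] gave a simpler analysis, with $O(m\log m)$ iterations, for an accelerated variant. These analyses of Newton's method assume that each iteration solves a linear subproblem exactly, which a single pivot does not do.

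The main theorem of Kabadi and Punnen [7, Theorem 7] states that the simplex method, with Dantzig's rule and strongly feasible trees, solves LFAP in time

$$O(\min\{n^3mL^2,\ n^3m^6\log^4n\}).$$

Their proof nests two geometric progressions. It also uses a lemma of Goemans [11], an extension of that lemma to ratios, and a bound on degenerate pivots quoted from earlier work.

We prove the theorem, with $n^3m^4\log^2n$ as the second term, by following a single quantity: the largest determinant formed by two of the remaining iterates. Lemma 1 shows that this quantity halves at regular intervals, and it applies to both kinds of pivot. Since a determinant is bilinear in $C$ and $D$, no lemma on ratios is needed. The determinant plays the role of Radzik's product, and Lemma 1 appears to be new. The other ingredients are known; we credit them where they occur and prove every estimate we use.

## 2. The simplex method and a polynomial bound

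Direct every edge from $V_1$ to $V_2$ and fix a root in each component of $G$. A basis consists of a spanning tree of each component, and every basic feasible solution (BFS) belongs to $\mathbb F$. A basis with BFS $X$ is *strongly feasible* if each of its edges with $x_{ij}=0$ points towards the root.

The method starts from a strongly feasible basis. If none is supplied, the following preprocessing gives one in $O(nm)$ time. Find a perfect matching and contract its edges. Delete the edges between different strong components, since they lie in no perfect matching. Then take the matching together with an in-tree of each strong component.

Let $B$ be the current basis and $X$ its BFS, and let $\lambda=CX/DX$. The reduced costs of LFAP are those of the linear objective $C-\lambda D$. We work with its positive multiple

$$W=(DX)\,C-(CX)\,D,$$

which gives the same pivots and has integer entries of absolute value at most $2nC_{\max}D_{\max}$. The potentials $\pi_v$ are zero at the roots and are chosen so that the reduced costs $\bar w_{ij}=w_{ij}-\pi_i+\pi_j$ vanish on $B$. Thus $\pi_v$ is a signed sum of the entries of $W$ along the tree path from $v$ to its root.

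The difference $\bar WY-WY$ is the same for all $Y\in\mathbb F$, and $\bar WX=WX=0$. Hence

$$\bar WY=WY=(DX)(CY)-(CX)(DY)\qquad\text{for all }Y\in\mathbb F. \tag{1}$$

Let $\delta=-\min\bar w_{ij}\ge0$. If $\delta=0$, then $X$ is optimal by (1), and the method stops. Otherwise an edge of reduced cost $-\delta$ enters the basis (Dantzig's rule). The leaving edge is the last blocking edge met when the pivot cycle is traversed from its apex in the direction of the entering edge. This is the standard rule that keeps the basis strongly feasible [1–3]; in [7], the use of strongly feasible trees is called Hung's rule. An iteration takes $O(m)$ arithmetic operations on integers of $O(L)$ bits.

The analysis rests on the following lemma.

**Lemma 1.** *Let $(a_0,b_0),\dots,(a_p,b_p)$ be points of $\mathbb R^2$, and write $[k,l]=a_kb_l-a_lb_k$. Suppose that, for a positive integer $N$,*

$$0<[k,l]\le N\,[k,k+1]\qquad\text{whenever }0\le k<l\le p. \tag{2}$$

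*Then the determinants $[k,l]$ with $k<l$ include $q=\lceil p/(8N)\rceil$ numbers $z_1,\dots,z_q$ such that $z_{r+1}\le z_r/2$ for all $r<q$.*

**Proof.** For $k<p$, let $A_k=\max\{[i,j]:k\le i<j\le p\}$. It suffices to prove that $A_{k+8N}\le A_k/2$ whenever $k+8N<p$, for we can then take $z_r=A_{8N(r-1)}$.

Choose $k+8N\le i<j$ with $[i,j]=A_{k+8N}$. For $k\le l\le i$, put

$$s_l=[l,i]+[l,j]>0,\qquad u_l=\frac{[l,i]}{s_l},$$

so that $0\le u_l\le1$. For $k\le l<i$, we have $s_l\le2N[l,l+1]$ by (2), and $s_{l+1}\le2A_k$ by the definition of $A_k$. Therefore

$$u_l-u_{l+1}=\frac{[l,i][l+1,j]-[l+1,i][l,j]}{s_ls_{l+1}}=\frac{[l,l+1]}{s_l}\cdot\frac{[i,j]}{s_{l+1}}\ \ge\ \frac{A_{k+8N}}{4NA_k}.$$

The second equality is the three-term Plücker identity, which is checked by expanding the products. Summing over the $i-k\ge8N$ values of $l$ gives $1\ge2A_{k+8N}/A_k$. ■

We first verify (2) for the non-degenerate pivots, using Hung's argument [6]. Let $X^0,\dots,X^p$ be successive BFSs, each reached from its predecessor by a non-degenerate pivot. Take $(a_k,b_k)=(CX^k,DX^k)$.

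Let $\bar W$ and $\delta$ belong to the pivot that moves from $X^k$ to $X^{k+1}$. By (1), $[k,l]=-\bar WX^l$, and this is at most $n\delta$ because $X^l$ has $n$ edges. The matching $X^{k+1}$ consists of the entering edge and edges of reduced cost zero, so $[k,k+1]=\delta>0$. Since every $b_k$ is positive, the ratios $a_k/b_k$ strictly decrease. Thus

$$0<[k,l]\le n\,[k,k+1]\qquad(k<l). \tag{3}$$

Next consider bases $B^0,\dots,B^p$ linked by consecutive degenerate pivots. They share the same $X$ and $W$; we mark their other quantities by superscripts. As is usual for strongly feasible trees [3], we measure progress by the sum of the potentials. Take $(a_k,b_k)=(\sum_v\pi^k_v,\,1)$, so that $[k,l]=\sum_v(\pi_v^k-\pi_v^l)$.

For $k<l$, each edge $(i,j)$ of $B^l$ satisfies

$$(\pi^k_i-\pi^l_i)-(\pi^k_j-\pi^l_j)=-\bar w^k_{ij}.$$

If $x_{ij}=1$, the edge also lies in $B^k$ and the right side is zero. If $x_{ij}=0$, the edge points towards the root in $B^l$. Telescoping along the path in $B^l$ from $v$ to its root therefore gives

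$$\pi^k_v-\pi^l_v=\sum_{(i,j)\in Z^l(v)}(-\bar w^k_{ij}), \tag{4}$$

where $Z^l(v)$ is the set of edges of that path with $x_{ij}=0$.

The sum in (4) has fewer than $n$ terms, each at most $\delta^k$. Adding over the $2n$ vertices, we get $[k,l]\le2n^2\delta^k$. When $l=k+1$, only the entering edge gives a non-zero term. This term equals $\delta^k$ and occurs for at least one $v$, so $[k,k+1]\ge\delta^k>0$. In particular the $a_k$ strictly decrease, and

$$0<[k,l]\le2n^2\,[k,k+1]\qquad(k<l). \tag{5}$$

In both (3) and (5), the determinants are positive integers not exceeding $16n^3C_{\max}D_{\max}$. The halving sequence given by Lemma 1 therefore has length $q=O(L)$, and $p\le8Nq$. Taking $N=n$ bounds the number of non-degenerate pivots by $O(nL)$. Taking $N=2n^2$ bounds every run of degenerate pivots, including a run at an optimal BFS, by $O(n^2L)$. This establishes the following theorem.

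**Theorem 2.** *For integer data with $DX>0$ on $\mathbb F$, the simplex method with Dantzig's rule and strongly feasible bases solves LFAP in $O(n^3mL^2)$ time.*

## 3. A strongly polynomial bound

To remove the dependence on $L$, we only need another bound on the length of a halving sequence. For $K=1$, the next lemma is that of Goemans, reported in [11]. We prove it by the classical counting argument for sets with distinct subset sums [5].

**Lemma 3.** *Let $g\in\mathbb R^t$, let $K$ be a positive integer, and let $y^1,\dots,y^q\in\{-K,\dots,K\}^t$. If the numbers $z_r=y^rg$ are positive and $z_{r+1}\le z_r/2$ for all $r<q$, then $q\le2t\log(6tK)$.*

**Proof.** Each $z_r$ exceeds the sum of all later terms, so the $2^q$ subset sums of $z_1,\dots,z_q$ are distinct. Each of them equals $yg$ for some $y\in\{-qK,\dots,qK\}^t$. Hence, for $q\ge1$,

$$2^q\le(2qK+1)^t\le(3qK)^t.$$

With $x=q/(2t)$, this gives $2^{2x}\le6tKx\le6tK\,2^x$, and so $x\le\log(6tK)$. ■

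The determinants in (3) can be written as

$$[k,l]=\sum_{e,f\in E}\left(x^k_ex^l_f-x^l_ex^k_f\right)c_ed_f .$$

Thus Lemma 3 applies to the sequence from Lemma 1 with $g=(c_ed_f)_{e,f\in E}$, $t=m^2$ and $K=1$. Since $m\le n^2$, there are $O(nm^2\log n)$ non-degenerate pivots.

The determinants in (5) are signed sums of $4n$ potentials, each of which is a combination of the entries of $W$ with coefficients in $\{-1,0,1\}$. Here Lemma 3 applies with $g=W$, $t=m$ and $K=4n$. Every run of degenerate pivots therefore has length $O(n^2m\log n)$, which recovers a bound of Orlin [10].

Multiplying the two bounds, and allowing $O(m)$ time per pivot, we obtain the main result.

**Theorem 4.** *For integer data with $DX>0$ on $\mathbb F$, the simplex method for LFAP with Dantzig's rule and strongly feasible bases makes $O(n\min\{L,m^2\log n\})$ non-degenerate pivots and $O(n^2\min\{L,m\log n\})$ consecutive degenerate pivots. It stops with an optimal solution in time*

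$$O\left(\min\left\{n^3m\log^2(nC_{\max}D_{\max}),\ n^3m^4\log^2n\right\}\right).$$

Kabadi and Punnen quote from [6] a bound of $O(n^2)$ on consecutive degenerate pivots, which we have not used. Inequality (3) holds however the degenerate pivots are chosen, provided that the non-degenerate ones obey Dantzig's rule. So any such scheme that guarantees $O(n^2)$ consecutive degenerate pivots, at $O(m)$ time each, runs in $O(n^3m\min\{L,m^2\log n\})$ time. This is also within the bound of [7].

The argument also covers the wider class of 0–1 programs discussed in [7, Section 3]. Let $\mathbb F\subseteq\{0,1\}^m$ be arbitrary, with $m\ge2$, and let $C,D$ be real vectors with $DX>0$ on $\mathbb F$. Suppose that $X^0,\dots,X^p\in\mathbb F$ and a positive integer $N$ satisfy

$$(C-\lambda^kD)X^{k+1}\le\frac1N\min_{Y\in\mathbb F}(C-\lambda^kD)Y<0\qquad(k<p),$$

where $\lambda^k=CX^k/DX^k$. Then the points $(CX^k,DX^k)$ satisfy (2), and Lemmas 1 and 3 give $p=O(Nm^2\log m)$. The case $N=1$ is the bound of [13] for Newton's method.
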